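# THE NUMBER OF STEPS OF A SIMPLICIAL ALGORITHM ON $S^n\times R^m_+$ FOR RANDOM ECONOMIES WITH INCREASING RETURNS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $m$ firms which turn a common input bundle into a common output, and whose U-shaped unit cost curves have independent random parameters with bounded densities. Let the simplicial algorithm of Hofkes start at a common activity level below the efficient scales, and let it approximate unit profits within $O(m^{-1/2})$. We prove that, with probability exponentially close to one, it needs $\exp(\Omega(\sqrt m))$ steps to reach any solution at which a fixed fraction of the firms produce. This holds for every number of commodities, every demand function and every triangulation. The exponent is sharp: for a class of economies with two commodities and a unique equilibrium, the expected number of steps is $\exp((2\sqrt2+o(1))\sqrt m)$ at every fixed grid size.

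The same mechanism slows down Lemke's algorithm with the usual covering vector. For independent uniform data on any symmetric sparsity pattern with $|E|$ edges and maximal degree $\Delta$, it needs $\exp(\Omega(\sqrt{|E|}/\Delta))$ steps with probability $1-O(\Delta^2/|E|)$. In particular, it is superpolynomial on random tridiagonal problems.

## 1. Introduction

Since Scarf (1967), economic equilibria have been computed by following a path of adjacent simplices. The restart algorithm of van der Laan and Talman (1979) allows this path to begin at an arbitrary point. Dirven and Talman (1987) treat linear production on the product $S^n\times R^m_+$ of a price simplex and an orthant of activity levels. Hofkes (1988) subdivides the orthant as well, in order to admit increasing returns to scale, and proves that her algorithm converges. Other algorithms for increasing returns are given in Kamiya (1991) and in Kamiya and Talman (1991). Whether such methods can be used for economies with many firms depends on the length of the path.

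In the worst case the path is exponentially long. This was shown by Murty (1978) for the algorithm of Lemke (1965), by Todd (1982) for piecewise linear homotopies, and by Savani and von Stengel (2006) for bimatrix games. See also Hirsch, Papadimitriou and Vavasis (1989). Chen, Deng and Teng (2009) show, under a complexity assumption, that small perturbations of suitably chosen games remain hard. All these results rest on specially constructed problems.

The results for random or convex problems are more favourable. Following Smale (1983), Adler and Megiddo (1985) and Todd (1986) obtained quadratic bounds on the expected number of steps of lexicographic versions of Lemke's algorithm for sign-invariant data. Megiddo (1986) found a random model in which the usual ray meets exponentially many complementary cones on average, but these cones need not lie on the path of the algorithm. For separable piecewise linear concave utilities and production, Garg and Vazirani (2014) give a complementary pivot algorithm which is strongly polynomial when the number of commodities is fixed.

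We will show that under increasing returns long paths are typical. Suppose that one firm is more expensive than another at a small scale and cheaper at its efficient scale. Whenever the algorithm opens or closes the first firm, it must move the second one through its whole range of increasing returns and back. In a chain of such firms the work triples with each member, and $m$ random firms contain chains with a length of order $\sqrt m$. This leads to three results.

First, we give a lower bound for the algorithm of Hofkes in any economy which contains a random industry with $k$ inputs (theorem 4.2). The firms must start at a common level below their efficient scales, and a fixed fraction of them must become active. If unit profits are approximated within $\epsilon$, the logarithm of the number of steps is at least of order $\min\{m^{1/(2k)},1/\epsilon\}$.

Second, for a class of economies with two commodities we determine the path exactly (lemma 4.3 and theorem 4.4). It follows that the exponent $1/2$ for $k=1$ cannot be improved. With a hundred firms, which may be arbitrarily close to identical, the expected number of steps exceeds $5\cdot10^{10}$.

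Third, we prove the lower bound for Lemke's algorithm stated in the abstract, and show that its exponent is sharp for matrices with $2\times2$ diagonal blocks (theorems 5.2 and 5.3). To our knowledge these are the first unconditional superpolynomial lower bounds for either algorithm on problems with independent, identically distributed data.

The combinatorial part of the argument has two predecessors. Keeping several curves at a common height is the mountain climbing problem, see Goodman, Pach and Yap (1989). Ferrari, Mungan and Terzi (2022) count the reachable states of the Preisach model of hysteresis by increasing subsequences. Our lemma 3.3 is the analogue of their count for a path which may not jump between branches. The number of increasing subsequences of a random permutation was studied by Lifschitz and Pittel (1981).

Section 2 recalls the path and states the assumptions on the firms. Section 3 contains three lemmas on chains. These are applied to the simplicial algorithm in section 4 and to Lemke's algorithm in section 5.

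## 2. The problem

Let $v=(z,x)$ be a continuous function from $S^n\times R^m_+$ to $R^{n+1}\times R^m$ with $p\cdot z(p,y)+y\cdot x(p,y)=0$. Here $z$ is excess demand and $x_j$ is the profit of firm $j$ per unit of activity. We look for a point with $v(p,y)\le0$. Vector inequalities are meant componentwise, and $e$ denotes a vector of ones.

Let $(Z,X)$ be the piecewise linear approximation of $(z,x)$ with respect to a triangulation, and let $\beta$ be its largest component. From a strictly positive starting point $(\underline p,\underline y)$ the algorithm of Hofkes (1988) follows a path on which

$$
\begin{aligned}
p_i&\ge\alpha\underline p_i,&&\text{with equality if } Z_i(p,y)<\beta,\\
y_j&\ge\alpha\underline y_j,&&\text{with equality if } X_j(p,y)<\beta .
\end{aligned}\tag{2.1}
$$

The number $\alpha\in[0,1]$ equals one at the start and varies continuously. The path ends at an approximate solution, where

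$$
Z_i(p,y)=\beta\ \text{ if } p_i>0,\qquad X_j(p,y)=\beta\ \text{ if } y_j>0.\tag{2.2}
$$

**Definition 2.1**

A *run of $N$ steps*, $N\ge1$, is a path from $(\underline p,\underline y)$ which satisfies (2.1) and consists of $N$ line segments, each contained in a simplex. Firm $j$ is *active* at a point if $X_j=\beta$ there.

A pivot step traces one such segment. Degenerate pivot steps, which do not move the point, are not counted. Our lower bounds therefore do not depend on how degeneracy is resolved. By (2.2), every firm which produces at the end of the path is active there.

We suppose that the firms form an industry with $k$ inputs, each of which may be a bundle of commodities. That is,

$$x_j(p,y)=f(p)-w(p)\cdot c_j(y_j).$$

Here $f(p)$ is the price of the output, $w(p)\in R^k_+\setminus\{0\}$ is the vector of input prices, and $c_j(y_j)\in R^k_+$ is the input requirement per unit of output. All firms start at the same level $\underline y_j=a_0$. We write $a=\alpha a_0$ for their common lower bound in (2.1).

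**Scale Assumption**

Each firm has an efficient scale $s_j>a_0$. The function $c_j$ is continuous, it is nonincreasing on $[0,s_j]$, and $c_j(y)\ge c_j(s_j)$ for all $y$. With $r_j=c_j(0)$ and $l_j=c_j(s_j)$ we have

$$c_j(y)=l_j+\phi(y)(r_j-l_j),\qquad 0\le y\le a_0,$$

where $\phi$ is common to all firms and has values in $[\phi_0,1]$ for some $\phi_0>0$.

**Density Assumption**

The points $(l_j,r_j)\in[0,1]^{2k}$, $j=1,\dots,m$, are independent and have densities bounded by $\rho$.

The distributions need not be identical. For instance, one may take arbitrary firms and perturb their parameters by independent uniform noise of a fixed size, as long as $0\le l_j\le r_j\le e$ is preserved.

Finally, a run has *accuracy* $\epsilon\ge0$ if along it

$$|X_j-x_j|\le\epsilon\,(w\cdot e),\qquad j=1,\dots,m.$$

Suppose that $w\cdot e\ge w_0>0$ and that the $x_j$ have Lipschitz constant $\Lambda$ in the maximum norm on the simplices visited. Then mesh size $\delta$ gives accuracy $\Lambda\delta/w_0$.

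## 3. Chains of nested activities

The first lemma isolates the tripling mentioned in the introduction. One should think of $A_i$ as the set of times at which firm $i$ is closed and of $B_i$ as the set of times at which it is fully open. Boundaries are taken relative to $[0,1]$.

**Lemma 3.1**

For $i=1,\dots,L$ let $A_i$ and $B_i$ be disjoint closed subsets of $[0,1]$ with $0\in A_i$ and $1\in B_i$. Suppose that

$$\partial A_i\subset B_j\quad\text{and}\quad\partial B_i\subset A_j\qquad\text{whenever } i<j.$$

Then there is an increasing sequence of $3^{L-1}+1$ times which lie alternately in $A_L$ and $B_L$.

**Proof**

We show by induction on $i$ that there are $3^{i-1}+1$ increasing times which lie alternately in $\bigcap_{j\ge i}A_j$ and $\bigcap_{j\ge i}B_j$. For $i=1$ take 0 and 1.

Let $i<L$ and let $s<t$ be consecutive times of the sequence for $i$. By symmetry we may assume $s\in A_i$ and $t\in B_i$. Let $s'$ be the last point of $A_i$ in $[s,t]$, and let $t'$ be the first point of $B_i$ in $[s',t]$. Then $s'<t'$, $s'\in\partial A_i$ and $t'\in\partial B_i$. For every $j>i$ the times $s,s',t',t$ therefore lie in $A_j,B_j,A_j,B_j$ respectively. In particular they are distinct. So each interval of the sequence is replaced by three. □

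We will combine this with the following observation. If a piecewise linear function is alternately low and high at $N+1$ increasing times, it has at least $N$ linear pieces, since pieces of positive and negative slope must alternate.

When all firms respond to a single number $q$, the path can be counted exactly. Let $S$ be a finite family of intervals $[l_j,r_j]$ whose endpoints are all distinct.

**Definition 3.2**

A *chain* is a subfamily of $S$ which is totally ordered by inclusion. We put

$$W(S)=\sum_C 2^{|C|},$$

where $C$ runs over all chains, including the empty one.

A *pattern* $\sigma$ assigns to each interval a state $\sigma_j\in\{0,1,2\}$. Its *range* is the set of $q$ with

$$\max\{l_j\mid\sigma_j\ne0\}\le q\le\min\{r_j\mid\sigma_j\ne2\},$$

where an empty maximum is $-\infty$ and an empty minimum is $+\infty$.

The *walk* of $S$ starts in the pattern $(0,\dots,0)$ with $q$ increasing. At the upper end of a range, the index attaining the minimum switches between the states 0 and 1. At the lower end, the index attaining the maximum switches between 1 and 2. After each switch $q$ reverses its direction.

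Note that the rule is reversible: started at the end of the walk with the direction reversed, it retraces the walk.

**Lemma 3.3**

The walk of $S$ ends in $(2,\dots,2)$ with $q$ increasing to infinity, and it consists of exactly $W(S)$ patterns.

**Proof**

We use induction on $|S|$, the empty family being trivial. Let $i$ be the index with the largest $r_i$. Let $S'$ consist of all other intervals, and let $S''$ consist of those among them with $l_j>l_i$. These are the intervals contained in $[l_i,r_i]$.

Index $i$ cannot switch before all other indices are in state 2. So the walk begins with the complete walk of $S'$, after which $i$ switches to state 1 at $q=r_i$.

As long as $\sigma_i\ne0$ we have $q\ge l_i$, so the indices with $l_j<l_i$ stay in state 2. Moreover, $i$ determines the lower end of the range only if all indices of $S''$ are in state 0, and the upper end only if they are all in state 2. Hence the indices of $S''$ perform their own walk backwards. Then $i$ switches to state 2 at $q=l_i$, and they perform their walk forwards.

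The number of patterns is therefore $W(S')+2W(S'')$. This equals $W(S)$, as is seen by separating the chains according to whether they contain $[l_i,r_i]$. □

The set of firms which become active depends on the data in a complicated way. We therefore need long chains in every large subset of a random set. For an integer $K\ge 1$, divide $[0,1]^D$ into $K^D$ cubic cells of side $1/K$, indexed by $\{0,\dots,K-1\}^D$.

**Lemma 3.4**

Take $m$ independent random points in $[0,1]^D$ with densities bounded by $\rho$. Let $0<\gamma\le1$, let $K=\lfloor\lceil\gamma m\rceil^{1/D}\rfloor$, and let $u$ be a nonzero integer vector. With probability at least $1-2^{-\gamma m}$, every set of at least $\gamma m$ of the points contains at least

$$\frac{\gamma K}{11\rho\|u\|_1}$$

points which lie in different cells whose indices differ by integer multiples of $u$.

**Proof**

Put $s=\lceil\gamma m\rceil$. A fixed union of at most $\gamma K^D/(11\rho)$ cells contains a given point with probability at most $\gamma/11$. It contains $s$ or more points with probability at most

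$$\binom ms\Big(\frac{\gamma}{11}\Big)^s\le\Big(\frac{2.72\,m}{s}\cdot\frac{\gamma}{11}\Big)^s\le4^{-s}.$$

There are at most $2^{K^D}\le2^s$ unions of cells. So with probability at least $1-2^{-s}$, every set of $s$ points occupies more than $\gamma K^D/(11\rho)$ cells.

Call two cells equivalent if their indices differ by an integer multiple of $u$. Each class contains an index $\iota$ such that $\iota-u$ is not an index. There are at most $\|u\|_1K^{D-1}$ such $\iota$, and hence at most that many classes. One class therefore contains the stated number of occupied cells. □

## 4. The algorithm on $S^n\times R^m_+$

We first derive the general lower bound. We say that firm $i$ *encloses* firm $j$ with margin $h>0$ if

$$l_j-l_i\ge he\qquad\text{and}\qquad\phi_0(r_i-r_j)\ge(l_j-l_i)+he.\tag{4.1}$$

**Lemma 4.1**

Let the scale assumption hold, and let $i$ enclose $j$ with margin $h>2\epsilon$. At every point of a run with accuracy $\epsilon$ the following holds.

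(i) If $y_i=a$ and $i$ is active, then $y_j>s_j$.

(ii) If $y_i=s_i$, then $y_j=a$.

**Proof**

(i) By (4.1),

$$c_i(a)-c_j(a)=\phi(a)(r_i-r_j)-(1-\phi(a))(l_j-l_i)\ge he.$$

Suppose $y_j\le s_j$. Since $y_j\ge a$, we have $c_j(y_j)\le c_j(a)\le c_i(a)-he$. Hence

$$X_j\ge X_i+(h-2\epsilon)(w\cdot e)>\beta,$$

which contradicts the definition of $\beta$.

(ii) We have $c_j(y_j)\ge l_j\ge c_i(y_i)+he$. Hence

$$X_j\le X_i-(h-2\epsilon)(w\cdot e)<\beta,$$

and (2.1) gives $y_j=a$. □

**Theorem 4.2**

Let the scale assumption and the density assumption hold, and let $0<\gamma\le1$. There is a constant $c>0$, depending only on $k,\rho,\phi_0$ and $\gamma$, such that the following holds with probability at least $1-2^{-\gamma m}$.

For all $n,z,f,w$, all starting prices, all triangulations and all $\epsilon\ge0$, every run with accuracy $\epsilon$ in which at least $\gamma m$ firms are active at some time has at least

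$$\tfrac19\exp\big(c\min\{m^{1/(2k)},1/\epsilon\}\big)$$

steps. In particular, this applies to every such run which ends at a point satisfying (2.2) where at least $\gamma m$ firms produce.

**Proof**

Apply lemma 3.4 to the points $(l_j,r_j)$, with $D=2k$ and $u=(-2e,Re)$, where $R=1+\lceil4/\phi_0\rceil$. Assume that its conclusion holds. This event depends only on the points $(l_j,r_j)$.

If the index of the cell of firm $i$ exceeds that of firm $j$ by $du$, with $d\ge1$, then

$$\frac dK\,e\le l_j-l_i\le\frac{3d}K\,e,\qquad r_i-r_j\ge\frac{(R-1)d}K\,e.$$

So $i$ encloses $j$ with margin $d/K$.

Now take a run as in the theorem, and apply the conclusion of lemma 3.4 to the firms which are active at some time. Order the resulting firms along $u$ and keep every $H$-th, where $H=\lfloor2\epsilon K\rfloor+1$. After renumbering we obtain firms $1,\dots,L$ such that $i$ encloses $j$ with margin greater than $2\epsilon$ whenever $i<j$. Their number satisfies

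$$L\ge\frac{\gamma}{11\rho\|u\|_1}\cdot\frac KH\ge\frac{\gamma}{33\rho\|u\|_1}\min\{K,1/\epsilon\}.$$

Since $K\ge\frac12(\gamma m)^{1/(2k)}$, it suffices to show that the run has at least $3^{L-2}$ steps. We may assume $L\ge3$.

Firm 1 starts at its lower bound and is active at some time. It is also active whenever $y_1>a$. By continuity there is a time $t^*$ at which $y_1=a$ and firm 1 is active. By lemma 4.1(i), $y_j>s_j$ at time $t^*$ for $j=2,\dots,L$. In particular $t^*>0$.

For $j=2,\dots,L$ define the following subsets of $[0,t^*]$:

$$A_j=\{t\mid y_j(t)=a(t)\},\qquad B_j=\{t\mid y_j(t)\ge s_j\}.$$

They are closed and disjoint, with $0\in A_j$ and $t^*\in B_j$. At a point of $\partial A_i$ we have $y_i=a$, and $i$ is active by continuity. At a point of $\partial B_i$ we have $y_i=s_i$. By lemma 4.1, these $L-1$ pairs satisfy the hypotheses of lemma 3.1. So $y_L$ is alternately at most $a_0$ and at least $s_L$ at $3^{L-2}+1$ increasing times. The run therefore has at least $3^{L-2}$ steps. □

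The proof uses only the second line of (2.1). It is unaffected by further activities outside the industry, or by a different rule for adjusting prices. It does use that the firms start at a common level below their efficient scales, and we make no claim about other starting points.

We now show that for $k=1$ the exponent is sharp. Let $n=1$, $0.1<l_j<0.2$ and $0.3<r_j<0.4$, and put

$$c_j(y)=\begin{cases}r_j&0\le y\le1\\ r_j-(r_j-l_j)(y-1)&1\le y\le2\\ l_j+0.4(y-2)&y\ge2.\end{cases}$$

To make one unit of commodity 1, firm $j$ needs $c_j(y_j)$ units of both commodities. A consumer owns $3m$ units of commodity 2 and consumes the two commodities in equal amounts. Thus

$$
\begin{aligned}
x_j&=p_1-c_j(y_j),\\
z_1&=3mp_2-\textstyle\sum_jy_j(1-c_j(y_j)),\\
z_2&=-3mp_1+\textstyle\sum_jy_jc_j(y_j).
\end{aligned}\tag{4.2}
$$

Walras' law holds. So does the convergence condition of Hofkes (1988), since $x_j<-0.3$ for $y_j>5$. With $Y=\sum_jy_j$ we have $z_1-z_2=3m-Y$.

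This economy has exactly one equilibrium. At an equilibrium $p_1>0$, since otherwise $y=0$ and $z_1>0$. So $z_1=0$ and $Y\le3m$. Then some $y_j\le3$, which gives $p_1<0.6$, and hence $z_2=0$ and $Y=3m$. Now some $y_j\ge3$, which gives $p_1>0.5$, so all firms operate above level 2. It follows that

$$p_1=0.4+\frac1m\sum_jl_j,\qquad y_j=2+2.5(p_1-l_j).$$

We start at $\underline p=(0.1,0.9)$ and $\underline y=e$, so that the scale assumption holds with $a_0=1$, $s_j=2$ and $\phi=1$. We use the VK-triangulation of Hofkes (1988, section 3) with grid size $1/G$, where $G$ is any positive integer. Two properties of it are needed, both immediate from its definition.

(a) On the vertices of a simplex, each $y_j$ takes at most two values, and these are consecutive multiples of $1/G$.

(b) The region where $p_2=0.9\alpha$ and $y\ge\alpha e$ carries Freudenthal's triangulation in the coordinates $1-\alpha,\ y_1-\alpha,\dots,y_m-\alpha$. Its simplices are cut out by the hyperplanes on which a coordinate, or a difference of two coordinates, is a multiple of $1/G$.

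**Lemma 4.3**

Let the numbers $l_j,r_j$ in (4.2) be distinct, and let $S$ be the family of intervals $[l_j,r_j]$. The path of the algorithm reaches a point satisfying (2.2) after $N$ steps, where

$$W(S)\le N\le Cm^3G^2\,W(S)$$

and $C$ is an absolute constant.

**Proof**

By (a), the approximation of a function of $y_j$ alone is its linear interpolant on the multiples of $1/G$. Let $g_j$ be the interpolant of $y(1-c_j(y))$. Then

$$X_j=x_j,\qquad Z_1=3mp_2-\textstyle\sum_jg_j(y_j),\qquad Z_1-Z_2=3m-Y.$$

We have $g_j(y)=(1-r_j)y$ on $[0,1]$, $g_j\ge0$ on $[0,4]$, and $g_j(y)\le0.9y$ everywhere.

Consider a point which satisfies (2.1) and has $Y<3m$. Then $Z_2<\beta$, so $p_2=0.9\alpha$. If $\alpha<1$, then $p_1>0.1\alpha$ and hence $Z_1=\beta$. If $\alpha=1$, then $Z_1\ge2.7m-0.9Y>0>x_j$ for all $j$, and again $Z_1=\beta$.

Put $q=p_1-\beta$. For $Y<3m$, condition (2.1) is now equivalent to the following. We have $0\le\alpha\le1$, $p_2=0.9\alpha$ and

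$$0.9(3m+1)\alpha=1-q+\textstyle\sum_jg_j(y_j),\tag{4.3}$$

and every firm is in one of four cases:

- (0) $y_j=\alpha$ and $q\le r_j$;
- (F) $\alpha\le y_j\le1$ and $q=r_j$;
- (1) $1\le y_j\le2$ and $q=c_j(y_j)$;
- (2) $y_j\ge2$ and $q=c_j(y_j)$.

The cases (0), (1) and (2) restrict $q$ exactly as the states in definition 3.2 do.

Fix a pattern and a value $q$ in its range. This determines $y_j$ for the firms in states 1 and 2. In the pattern $(2,\dots,2)$ we only admit values with $Y\le3m$, so that $q<0.6$ and all $y_j<3.25$. In every other pattern $q<0.4$ and all $y_j<2.75$.

Put $y_j=\alpha$ for the firms in state 0, and let $F(\alpha)$ be the left side of (4.3) minus the right side. On $[0,1]$ the function $F$ is affine with slope greater than $2m$. Also $F(0)<0$ and $F(1)\ge q-0.1$. So for $q>0.1$ there is exactly one solution $\alpha$, and $0<\alpha<1$.

Values $q\le0.1$ occur only in the pattern $(0,\dots,0)$. There $\alpha$ decreases linearly from 1 as $q$ increases from its starting value. Thus each pattern contributes one arc of points satisfying (2.1), parametrized by $q$.

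At $q=r_j$, case (F) connects the states 0 and 1 of firm $j$. As $y_j$ rises to 1 from its value in state 0, the solution $\alpha$ of (4.3) stays in $(0,1)$ and rises with slope less than one. So $\alpha\le y_j\le 1$ holds exactly on this segment.

Since the $l_j$ and $r_j$ are distinct, at any point at most one firm is in case (F) or in two cases at once. Hence the arcs are joined exactly as in the walk of $S$, with a segment of type (F) inserted at each switch between 0 and 1. No point with $Y<3m$ satisfies (2.2), because $p_2>0$ and $Z_2<\beta$. By lemma 3.3 the path runs through $W(S)$ patterns and reaches $Y=3m$ in the last one. There all components of $(Z,X)$ equal $\beta$, and the algorithm stops.

The function $q=p_1-Z_1$ is affine on each simplex, and it alternately increases and decreases on $W(S)$ successive arcs. So $N\ge W(S)$.

For the upper bound, note that the path consists of at most $2W(S)$ arcs and segments of type (F). On each of them the levels of the firms not in state 0 are affine functions of the parameter, with values in $[0,4]$. By (4.3) each of them therefore consists of $O(mG)$ line segments. By (b), each line segment is cut into $O(m^2G)$ parts by the triangulation. □

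**Theorem 4.4**

In the economy (4.2), let the $l_j$ have a common continuous distribution on $(0.1,0.2)$ and the $r_j$ a common continuous distribution on $(0.3,0.4)$, all independently. For the starting point above and every grid size $1/G$, the number of steps $N$ satisfies

$$W_m\le \mathbb E N\le Cm^3G^2\,W_m,\qquad W_m=\sum_{i=0}^m\binom mi\frac{2^i}{i!}.$$

For fixed $G$ and $m\to\infty$ we have

$$\mathbb E N=\exp\big((2\sqrt2+o(1))\sqrt m\big),$$

and, with probability tending to one,

$$\exp(2.19\sqrt m)\le N\le\exp(2.83\sqrt m).$$

**Proof**

Any $i$ given intervals form a chain if and only if their left endpoints are in the reverse order of their right endpoints. This has probability $1/i!$. So $\mathbb E W(S)=W_m$, and the first statement follows from lemma 4.3.

Next,

$$W_m\le\sum_i\frac{(2m)^i}{(i!)^2}\le\exp(2\sqrt{2m}).$$

By Stirling's formula, the single term of $W_m$ with $i=\lfloor\sqrt{2m}\rfloor$ is $\exp(2\sqrt{2m}-O(\log m))$. This gives the formula for $\mathbb E N$. The upper bound on $N$ follows from Markov's inequality, since $2\sqrt2<2.83$.

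The length $L$ of a longest chain is distributed as the length of a longest increasing subsequence of a uniform random permutation. By Logan and Shepp (1977) and Vershik and Kerov (1977), $L/\sqrt m$ tends to 2 in probability. Every subset of a chain is a chain, so $W(S)\ge3^L$. The lower bound follows since $2\ln3>2.19$. □

Direct summation gives $W_{100}>5\cdot10^{10}$. The number $W_m$ does not depend on the two distributions, however concentrated they are. With uniform distributions the example satisfies the hypotheses of theorem 4.2 with $k=\gamma=1$ and $\epsilon=0$, so the order $\sqrt m$ in that theorem is best possible. Since the equilibrium is given by a formula, the long path is a property of the method and not of the problem.

## 5. Lemke's algorithm

Let $x(y)=b-My$, where $M$ is an $m\times m$ matrix. The linear complementarity problem asks for $y\ge0$ with $x(y)\le0$ and $y\cdot x(y)=0$. Lemke's algorithm with covering vector $e$ starts at $y=0$ and $\beta=\max_ib_i$. It follows the path

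$$y\ge0,\qquad x(y)\le\beta e,\qquad x_i(y)=\beta\ \text{ if } y_i>0,\tag{5.1}$$

until $\beta=0$. This is the second line of (2.1) with $\underline y=0$. Again each step traces one line segment.

Fix a graph on $\{1,\dots,m\}$ with a nonempty edge set $E$ and maximal degree $\Delta$.

**Randomness Assumption**

The numbers $b_i$ and $M_{ii}$, and the numbers $M_{ij}$ and $M_{ji}$ for $\{i,j\}\in E$, are independent and uniform on $(0,1)$. All other entries of $M$ are zero.

With probability one the problem is nondegenerate. Since $M\ge0$, we have $M_{ii}y_i\le b_i-\beta$ whenever $y_i>0$. So there is no secondary ray, and the algorithm ends at a solution.

No single activity has increasing returns here. Two competing activities can, however, behave together like one firm of section 4.

**Lemma 5.1**

Let $m=2$, let $M$ have positive entries, and put $d=b_1-b_2$, $\xi=M_{21}/M_{11}$ and $\eta=M_{12}/M_{22}$. Suppose that $d>0$ and $\xi<1<\xi\eta$. Define

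$$\lambda=b_2-\frac{\xi}{1-\xi}\,d,\qquad\mu=b_2-\frac1{\eta-1}\,d.$$

Then $\lambda<\mu<b_2$, and the solutions of (5.1) form a curve with four linear pieces:

- $y=0$ and $\beta\ge b_1$;
- $y_2=0$, $x_1=\beta$ and $\lambda\le\beta\le b_1$;
- $x_1=x_2=\beta$ and $\lambda\le\beta\le\mu$;
- $y_1=0$, $x_2=\beta$ and $\beta\le\mu$.

Consecutive pieces meet at $\beta=b_1$, $\beta=\lambda$ and $\beta=\mu$ respectively.

**Proof**

We have $\mu-\lambda=\kappa d$, where

$$\kappa=\frac{\xi}{1-\xi}-\frac1{\eta-1}=\frac{\xi\eta-1}{(1-\xi)(\eta-1)}>0.\tag{5.2}$$

The case $y=0$ is clear. If $y_2=0$ and $x_1=\beta$, then $M_{11}y_1=b_1-\beta$ and $\beta-x_2=(1-\xi)(\beta-\lambda)$. If $y_1=0$ and $x_2=\beta$, then $M_{22}y_2=b_2-\beta$ and $\beta-x_1=(\eta-1)(\mu-\beta)$. If $x_1=x_2=\beta$, then

$$(\xi\eta-1)M_{11}y_1=(\eta-1)(\mu-\beta),\qquad(\xi\eta-1)M_{22}y_2=(1-\xi)(\beta-\lambda).$$

The statement follows by requiring these quantities to be nonnegative. □

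For fixed $M$, the map from $(b_1,b_2)$ to $(\lambda,\mu)$ is linear, and its determinant has absolute value $\kappa$.

**Theorem 5.2**

There are absolute constants $c,C>0$ with the following property. For every graph, under the randomness assumption, Lemke's algorithm with covering vector $e$ makes at least

$$\tfrac13\exp\big(c\sqrt{|E|}/\Delta\big)$$

steps with probability at least $1-C\Delta^2/|E|$.

**Proof**

Put $\tau=1/(4\Delta)$ and $\nu=|E|\tau^2$. Call an index $i$ *early* if $b_i>1-\tau$. We follow the path only until $\beta$ first equals $1-\tau$. On this part $y_i=0$ for every index which is not early.

For an edge $g$, let $U_g$ be the set of neighbours of its ends, other than the ends themselves. Call $g$ *isolated* if both its ends are early and no index in $U_g$ is early. This has probability

$$\tau^2(1-\tau)^{|U_g|}\ge\tau^2/2.$$

So the number $I$ of isolated edges has expectation at least $\nu/2$.

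Two edges which share an end, or are joined by an edge, cannot both be isolated. For any other two edges $g$ and $g'$, the covariance of the two events is

$$\tau^4(1-\tau)^{|U_g\cup U_{g'}|}\big(1-(1-\tau)^{|U_g\cap U_{g'}|}\big)\le\tau^5|U_g\cap U_{g'}|.$$

Since $\sum_{g'}|U_g\cap U_{g'}|\le2\Delta^3$, the variance of $I$ is at most $\nu+2|E|\Delta^3\tau^5\le2\nu$. By Chebyshev's inequality, $I\ge\nu/4$ with probability at least $1-32/\nu$.

Condition on a set of early indices for which $I\ge\nu/4$. Subtract $1-\tau$ from $\beta$ and from all $b_i$, and then divide $\beta$, $b$ and $y$ by $\tau$. This preserves (5.1). The early $b_i$ are now independent and uniform on $(0,1)$, and our part of the path ends at $\beta=0$. Along it, the two variables of each isolated edge satisfy their own system (5.1) of order two.

In the notation of lemma 5.1, call an isolated edge *good* if

$$\tfrac12<\xi<\tfrac23,\qquad\eta>3,\qquad0<2d<b_2.$$

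The isolated edges are good independently, with an absolute probability $\pi_0>0$. So, except with probability $O(1/\nu)$, there are $m'\ge\pi_0\nu/8$ good edges.

For a good edge we have $0<\lambda<\mu<1$ and $\kappa>1/2$. Given the set of good edges, their points $(\lambda,\mu)$ are therefore independent, with densities at most $2/\pi_0$. Apply lemma 3.4 with $D=2$, $\gamma=1$ and $u=(-2,2)$. Except with probability $2^{-m'}=O(1/\nu)$, we obtain $L\ge c'\sqrt\nu$ good edges with

$$\lambda_1<\dots<\lambda_L<\mu_L<\dots<\mu_1,$$

where $c'>0$ is an absolute constant.

Let $A_i$ be the set of times at which edge $i$ is on one of the first two pieces of its curve. Let $B_i$ be the set of times at which it is on the last piece. These sets are closed and disjoint. A time with $\beta>\mu_i$ lies in $A_i$, and a time with $\beta<\lambda_i$ lies in $B_i$. Our part of the path begins in every $A_i$, because $y=0$. It ends in every $B_i$, because $\beta=0$.

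On $\partial A_i$ we have $\beta=\lambda_i$, and on $\partial B_i$ we have $\beta=\mu_i$. Hence $\partial A_i\subset B_j$ and $\partial B_i\subset A_j$ for $i<j$. By lemma 3.1, the second variable of edge $L$ is alternately zero and positive at $3^{L-1}+1$ increasing times. So there are at least $3^{L-1}$ steps. Since $\sqrt\nu=\sqrt{|E|}/(4\Delta)$, the theorem follows. □

For tridiagonal matrices, and for all connected graphs of bounded degree, theorem 5.2 gives $\exp(\Omega(\sqrt m))$ steps. For a $\Delta$-regular graph it gives $\exp(\Omega(\sqrt{m/\Delta}))$ steps, which is superpolynomial whenever $\Delta=o(m/\log^2m)$. It gives no information about full matrices or about other covering vectors.

Finally, we show that the exponent $1/2$ cannot be raised for all graphs of bounded degree.

**Theorem 5.3**

If the graph is a perfect matching, then under the randomness assumption the expected number of steps of Lemke's algorithm with covering vector $e$ is $\exp(\Theta(\sqrt m))$.

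**Proof**

The lower bound follows from theorem 5.2.

For the upper bound, number the ends of each edge so that $b_1>b_2$. Consider the component of its solution set in $\beta\ge0$ which contains the points with $y=0$. With probability one, one of the following cases holds.

- If $\xi>1$, then $x_2<\beta$ throughout this component, so the second variable stays zero.
- If $\xi<1$ and $\xi\eta<1$, the block has positive principal minors, so the solution is unique for each $\beta$.
- If $\xi<1<\xi\eta$, lemma 5.1 applies.

So the component has at most four linear pieces. It is a graph over $\beta$ unless lemma 5.1 applies with $\lambda>0$.

Let $S$ be the family of the intervals $[\lambda,\mu]\subset(0,1)$ of the latter edges. With $q=-\beta$, the path follows the walk of the reflected intervals. By lemma 3.3 it consists of $W(S)$ parts on which $\beta$ is monotone. Each part has at most $3m/2+1\le2m$ steps. It remains to bound $\mathbb E W(S)$.

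Fix an edge and one of the two numberings of its ends. Given $M$, the point $(\lambda,\mu)$ has density at most $1/\kappa$, and $\mu-\lambda=\kappa d\le\kappa$. So this density is at most $\kappa^{-1/2}(\mu-\lambda)^{-1/2}$.

The variable $\xi$ has density $1/2$ on $(0,1)$ and is independent of $\eta$. By (5.2), the distribution of $\kappa$ restricted to the event $\xi<1<\xi\eta$ has density at most $1/2$. The integral of $\kappa^{-1/2}$ over this event is therefore at most 2. Allowing for both numberings, an edge contributes an interval to $S$ with density at most $4(\mu-\lambda)^{-1/2}$.

Let $J_i(t)$ be the integral of the product of $i$ such bounds over all decreasing sequences of $i$ nested intervals inside an interval of length $t$. Then $J_0=1$ and

$$J_i(t)=\int_0^t(t-s)\,4s^{-1/2}J_{i-1}(s)\,ds.$$

By induction,

$$J_i(t)=t^{3i/2}\prod_{h=1}^i\frac4{(3h/2-1)(3h/2)}\le t^{3i/2}\,\frac{(16/3)^i}{(i!)^2}.$$

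The $m/2$ edges are independent, so

$$\mathbb E W(S)\le\sum_i2^i\Big(\frac m2\Big)^iJ_i(1)\le\sum_i\frac{(16m/3)^i}{(i!)^2}\le\exp(5\sqrt m).\qquad\square$$
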